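# The Matrix Stick-Breaking Process as a Universal Prior: Efficient Bayes Meta Analysis of Exchangeable Arrays

Claude

*Autonomous unpublished manuscript*

When regression coefficients vary across both studies and predictors, the best way to borrow information depends on their unknown joint distribution. We show that, to first order, nothing is lost by replacing this distribution with a matrix stick-breaking process (MSBP) whose base measure has full support. Let the coefficients for $M$ studies and $p$ predictors come from any bounded, infinite, separately exchangeable array. Consider normal, logistic or probit regression with $n$ subjects, whose random covariates obey two moment bounds. If $n/(M+p)\to\infty$, the logarithmic prediction risk of the MSBP is at most $o(1)$ above that of an oracle who knows the true distribution and all latent row and column effects, and who sees $\{1-o(1)\}n$ subjects. In the normal linear model with known variance and fixed designs of bounded signal strength, an analogue holds in squared error, with finite second moments replacing boundedness. If these designs are well conditioned, the marginal posteriors also merge with the oracle's on average. This holds at every noise level for orthogonal designs, and in measure over noise levels otherwise. We characterize the priors having the prediction property, and show that the two usual Dirichlet process specifications lack it.

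**Key Words:** Aldous–Hoover representation; Bayes risk; Dirichlet process; Empirical Bayes; Multitask learning; Random effects.

## 1. Introduction

Meta analyses, multicenter trials and multitask learning problems all lead to a matrix of unknown coefficients, with a row for each study and a column for each predictor. Often no single coefficient is well determined by the data. The quality of the analysis then depends on how information is shared along rows and columns.

Suppose that a subject in study $m$ ($m=1,\dots,M$), with predictors $x\in\mathbb R^p$, has response

$$y\sim f(\cdot\mid x'\theta_m,\phi),\tag{1}$$

where $\theta_m=(\theta_{m1},\dots,\theta_{mp})'$ and $\phi$ is a global parameter. If the distribution $P$ of $\theta=\{\theta_{mj}\}$ were known, Bayes' rule would give the optimal way to borrow information. In practice, $P$ is replaced by a working prior $Q$. Two standard choices, based on the Dirichlet process (DP), are

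$$\theta_m\stackrel{iid}{\sim}G,\qquad G\sim DP(\alpha G_0^{\otimes p}),\tag{2}$$

$$\theta_{mj}\stackrel{ind}{\sim}G_j,\qquad G_j\stackrel{iid}{\sim}DP(\alpha G_0).\tag{3}$$

The first ties studies together on all predictors at once, while the second shares nothing between predictors. Dunson, Xue and Carin (2008) introduced the matrix stick-breaking process (MSBP) to avoid both defects. They derived prior moments and clustering probabilities, and obtained narrower intervals than under a normal hierarchical model. Other local clustering priors followed (Dunson, 2009; Petrone, Guindani and Gelfand, 2009). The question underlying this work is how much of the benefit of knowing $P$ such a prior can recover.

For a sequence of scalar parameters, each with its own observation, the question goes back to Robbins (1951). Datta (1991) proved asymptotic optimality of hierarchical Bayes rules in compact exponential families. Nearly optimal rates were obtained by Ignatiadis and Kankanala (2026) and by Cannella et al. (2026), whose term *universal prior* we adopt. In regression with iid coefficients, Fan et al. (2023, 2026) estimate the prior under conditions on the design.

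For two-way arrays, the natural assumption is separate exchangeability (Rebaudo, Lin and Müller, 2021). Graphon methods estimate the conditional mean of such an array when it is observed entry by entry (Chatterjee, 2015; Gao, Lu and Zhou, 2015). Wu, Weinstein and Blei (2025) propose fitting its entire law by marginal likelihood. We know of no earlier result showing that a procedure competes with the Bayes rule in model (1) throughout this class.

We prove that the MSBP does so. For bounded coefficients, and under regularity conditions on the likelihood and design, an MSBP with a fully supported base measure has asymptotic efficiency one for prediction relative to the true prior, whenever the number of subjects is large compared with $M+p$. The truth need not be clustered, smooth or of low rank, and there may be far fewer subjects than coefficients.

This is unexpected, because the MSBP has no hierarchical layer through which to learn $P$. With its hyperparameters fixed, it is a single ergodic law, the two-way counterpart of a fixed iid prior. A fixed iid prior borrows no information at all, whereas this fixed law adapts to every array in the class.

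Section 2 states the efficiency theorem and characterizes the priors for which it holds. Section 3 treats estimates and credible intervals in the normal linear model. Section 4 shows that (2) and (3) are not universal, and Section 5 discusses limitations. All proofs are deferred to the Appendix.

## 2. Universality of the MSBP

### 2.1 Background

Let $\mathcal X$ be a closed interval, possibly $\mathbb R$. After scaling the predictors, we use a common base measure $G_0$. Throughout, $G_0$ has support $\mathcal X$ and a finite second moment. Under the MSBP, the $\theta_{mj}$ are drawn independently from

$$G_{mj}=\sum_{h=1}^\infty\Big\{U_{mh}W_{jh}\prod_{l<h}(1-U_{ml}W_{jl})\Big\}\delta_{\Theta_{jh}},\tag{4}$$

where $U_{mh}\sim\text{beta}(1,\alpha)$, $W_{jh}\sim\text{beta}(1,\beta)$ and $\Theta_{jh}\sim G_0$ are independent. The parameters $\alpha,\beta>0$ may be fixed or may have any fixed hyperprior.

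The true coefficients are the first $M$ rows and $p$ columns of an infinite $\mathcal X$-valued array with $\mathrm E\theta_{11}^2<\infty$. Its law $P$ is *separately exchangeable*, meaning invariant under separate permutations of rows and columns. By the theorem of Aldous (1981) and Hoover (1979), every such array can be represented as

$$\theta_{mj}=g(\omega,\xi_m,\eta_j,\zeta_{mj}),\tag{5}$$

where $g$ is measurable and all the arguments are independent uniform variables on $[0,1]$. This class includes (2), (3), (4), and exchangeable crossed random effects, factor and block models.

We fix a representation and regard it as part of $P$. The *oracle* knows $g$, the true value $\phi_0$ of $\phi$, and

$$\Lambda=(\omega,\xi_1,\dots,\xi_M,\eta_1,\dots,\eta_p),$$

and applies Bayes' rule conditionally on these. Its risk is no larger than the Bayes risk under $P$, and hence no larger than the risk of any procedure based on the same data.

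### 2.2 Formulation and Main Result

Let the pairs $(m_i,x_i)$, $i=1,2,\dots$, be iid from a design distribution, independently of $(\Lambda,\theta)$. The responses are conditionally independent and follow (1) with $\phi=\phi_0$. The analyst uses a prior $Q$ for $\theta$, and a fixed independent prior for $\phi$ whose support contains $\phi_0$. For a fixed constant $L\ge1$, we impose the following conditions.

**(C1)** Under both $P$ and $Q$, the coefficients lie in $\mathcal X=[-1,1]$.

**(C2)** The densities in (1) are positive. For all $u,v,\phi$, the log ratio $\ell=\log\{f(y\mid u,\phi_0)/f(y\mid v,\phi)\}$, with $y\sim f(\cdot\mid u,\phi_0)$, satisfies

$$\mathrm E\ell\le L\{(u-v)^2+\|\phi-\phi_0\|^2\},\qquad \mathrm E\ell^2\le L(1+u^4+v^4).$$

**(C3)** For each $m$, there are weights $w_{mj}\ge0$ with $\sum_jw_{mj}\le L$ such that

$$\mathrm E(xx'\mid m)\preceq\operatorname{diag}(w_{m1},\dots,w_{mp}),\qquad \sup_{v\in[-1,1]^p}\mathrm E\{(x'v)^4\mid m\}\le L.$$

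Condition (C2) holds for logistic and probit regression, and for normal regression with unknown variance in a compact subinterval of $(0,\infty)$. Condition (C3) keeps the linear predictor of order one. It holds for arbitrarily correlated predictors with $\|x\|_1\le1$, and, if $L\ge3$, for $x\sim N(0,\Sigma_m/p)$ with $\Sigma_m\preceq I$. Studies may be unbalanced, collinear, or measure different subsets of the predictors.

Let $q_n$ and $q_n^\circ$ denote the predictive densities of the analyst and the oracle after $n$ subjects. For a new subject $(m,x,y)$, define the risks

$$r_n=\mathrm E\log\frac{f(y\mid x'\theta_m,\phi_0)}{q_n(y\mid m,x)},\qquad r_n^\circ=\mathrm E\log\frac{f(y\mid x'\theta_m,\phi_0)}{q_n^\circ(y\mid m,x)}.$$

Expectations are taken under the true model. We have $0\le r_n^\circ\le r_n$, and $r_n^\circ$ is nonincreasing in $n$.

Call $Q$, specified for every $M$ and $p$, *efficient at $P$* if for each $\epsilon\in(0,1)$ there is a constant $C$ such that

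$$r_n\le r^\circ_{\lceil(1-\epsilon)n\rceil}+\epsilon\qquad\text{whenever }n\ge C(M+p),\tag{6}$$

for all $M$, $p$ and all designs satisfying (C3). Call $Q$ *universal* if it is efficient at every separately exchangeable $P$ satisfying (C1).

*Theorem 1.* Under (C1)–(C3), the MSBP is universal. For designs in which $x$ is always a coordinate vector, the inequality in (6) can be strengthened to $r_n\le r_n^\circ+\epsilon$.

Thus, up to a vanishing error in risk, knowledge of the true prior and of all row and column effects is worth a vanishing fraction of the sample. The theorem covers $n\asymp Mp$ and $n\ll Mp$, where individual coefficients generally cannot be estimated consistently, even by the oracle.

The factor $1-\epsilon$ accommodates designs for which the oracle risk drops abruptly with $n$, as happens in high-dimensional regression (Barbier et al., 2019). The second statement removes this factor for two-way tables with arbitrary cell sampling probabilities.

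### 2.3 Basic Properties

Lemma 1 is the only property of the MSBP that the positive results use. It does not require (C1).

*Lemma 1.* Let $Q$ be the MSBP and let $P$ be as in (5). For every $\delta>0$ there is a constant $C$ such that, for all $M$ and $p$, a random matrix $\tilde\theta$ can be constructed jointly with $(\Lambda,\theta)$ satisfying

$$\max_{m,j}\mathrm E(\tilde\theta_{mj}-\theta_{mj})^2\le\delta,\qquad \Pr(\tilde\theta\in\cdot\mid\Lambda)\le e^{C(M+p)}Q(\cdot).\tag{7}$$

The product $U_{mh}W_{jh}$ is what makes this possible. It allows the distributions of all $Mp$ coefficients to be prescribed approximately, by constraining a bounded number of variables in each row and column.

Let $D_n$ be the expected Kullback–Leibler (KL) divergence of the conditional law of $n$ subjects given $\Lambda$, relative to their marginal law under the working prior. The chain rule gives

$$D_n=\sum_{i=0}^{n-1}(r_i-r_i^\circ).\tag{8}$$

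Bounding this cumulative risk through prior mass is classical (Barron, 1987), but does not by itself control the risk at the sample size in hand. Lemma 2 supplies this step for a benchmark whose risk need not vanish.

*Lemma 2.* Assume (C1)–(C3) and let $A=L(1+2L)$. For any prior $Q$, any $1\le k\le n+1$ and any $\tau\ge1$,

$$r_n\le r^\circ_{n+1-k}+e^\tau\Big(\frac{D_{n+1}}{2k}\Big)^{1/2}+\frac{4A+8}{\tau}.$$

The proof needs no tests, sieves or posterior concentration. It combines the harmonic mean identity for cross-validation densities (Gelfand and Dey, 1994) with a change of measure for a posterior draw, of the kind used by Zhang (2006). It leads to the following characterization.

*Theorem 2.* Under (C1)–(C3), a prior $Q$ is efficient at $P$ if and only if, for every $\delta>0$, there is a constant $C$ such that

$$D_n\le\delta n+C(M+p)\tag{9}$$

for all $n$, $M$, $p$ and all designs satisfying (C3).

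### 2.4 Truncation

For computation, (4) is truncated at $N$ terms, with the last atom receiving the remaining mass. The construction in Lemma 1 involves a number of terms that depends only on $P$ and $\delta$. The lemma therefore holds for the truncated prior, with the same constant, for all sufficiently large $N$. Consequently, Theorem 1, and Theorems 3 and 4 below, apply along sequences in which $N\to\infty$ at any rate.

## 3. Posterior Inference in the Normal Linear Model

We now consider fixed designs and inference on the coefficients. Let

$$y_m=X_m\theta_m+\sigma z_m,\qquad m=1,\dots,M,\tag{10}$$

where the $z_m$ are independent standard normal vectors and $\sigma$ is known. Conditions (C1)–(C3) are dropped. In particular, $G_0$ may be normal, and $P$ may then be any separately exchangeable law with a finite second moment.

Let $d=\sum_m\operatorname{rank}(X_m)$. We bound the signal strength by assuming that

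$$X_m'X_m\preceq\operatorname{diag}(w_{m1},\dots,w_{mp}),\qquad\sum_{m,j}w_{mj}\le Ld.\tag{11}$$

Writing $\hat\theta$ for the posterior mean under $Q$, define

$$R(\sigma)=d^{-1}\sum_m\mathrm E\|X_m(\hat\theta_m-\theta_m)\|^2.$$

Define $R^\circ(\sigma)$ in the same way for the oracle posterior mean $\hat\theta^\circ$. This function is nondecreasing, and comparison with least squares gives $R^\circ(\sigma)\le\sigma^2$. Let $D$ be the analogue of $D_n$ for the data (10).

*Lemma 3.* For any prior $Q$ with finite second moments, any designs, and any $\epsilon\in(0,1)$,

$$R(\sigma)\le R^\circ\Big(\frac{\sigma}{1-\epsilon}\Big)+\sigma^2\Big(\frac{5D}{\epsilon d}+3\epsilon\Big).$$

Verdú (2010) expressed the divergence as an integral of excess risk over noise levels, whereas Lemma 3 concerns a single level. The proof adapts the convexity argument used to differentiate free energies in statistical mechanics (Talagrand, 2011). Posterior means under universal priors were proposed for stationary signals by Baron (2011), who left their performance in general measurement systems open.

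*Theorem 3.* Let $Q$ be the MSBP and assume (10) and (11). For every $\epsilon\in(0,1)$ and $\bar\sigma<\infty$, there is a constant $C$, free of $M$, $p$ and the designs, such that

$$R(\sigma)\le R^\circ\{\sigma/(1-\epsilon)\}+\epsilon\qquad\text{for }\sigma\le\bar\sigma,\ d\ge C(M+p).$$

Along any sequence with $d/(M+p)\to\infty$, we have $R(\sigma)-R^\circ(\sigma)\to0$ in Lebesgue measure on bounded intervals of $\sigma$. If every $X_m'X_m$ is diagonal, convergence holds at every $\sigma$.

Theorem 4 extends the agreement from posterior means to marginal posterior distributions. Let $\pi_{mj}$ and $\pi^\circ_{mj}$ be the posteriors of $\theta_{mj}$ under the MSBP and the oracle. With $d_W$ the Wasserstein distance of order one, let

$$\Delta(\sigma)=\frac1{Mp}\sum_{m,j}\mathrm E\min\{1,d_W(\pi_{mj},\pi^\circ_{mj})\}.$$

*Theorem 4.* Assume (10), with $L^{-1}I\preceq X_m'X_m\preceq LI$ for all $m$, and let $M,p\to\infty$ at any relative rate. Then $\Delta(\sigma)\to0$ in Lebesgue measure on bounded intervals of $\sigma$. If every $X_m'X_m$ is diagonal, convergence holds at every $\sigma$.

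To interpret this, widen the 95% MSBP credible intervals on each side by a fixed $\delta\in(0,1]$. Their coverage under $P$, averaged over coefficients, is then at least $0.95-\Delta(\sigma)/\delta$. Conversely, the oracle's 95% intervals, widened by $\delta$, have at least this MSBP posterior probability on average. In this sense the MSBP intervals are asymptotically valid and can be as short as the oracle's.

## 4. Examples

Theorem 5 shows that universality separates the MSBP from the priors it was designed to replace. It also shows that the sample size condition cannot be dropped.

*Theorem 5.* Let $\mathcal X=[-1,1]$ and $M=p\to\infty$. Suppose each subject falls in a uniformly chosen cell $(m,j)$, with $y\sim N(\theta_{mj},1)$ and known variance.

(a) Let $Q$ be any prior with independent columns, such as (3). If $\theta_{mj}=\operatorname{sign}(\xi_m-1/2)$ and $n=3M^2$, then $\liminf r_n>0$, although the oracle risk is identically zero.

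(b) Let $Q$ be the prior (2). If the $\theta_{mj}$ are iid from a nondegenerate law $F\ne G_0$ and $n=3M^2$, then $\liminf D_n/n>0$.

(c) Let $Q$ be the MSBP. If $\theta_{mj}\equiv0$ and $n=cM$ for a fixed positive integer $c$, then $\liminf r_n>0$, although the oracle risk is identically zero.

By (a), and by (b) with Theorem 2, neither DP specification is universal. The MSBP with the same base measure has $r_n-r_n^\circ\to0$ in both examples.

## 5. Discussion

The MSBP was proposed as a model for local clustering, but its value for borrowing information does not depend on the presence of clusters. Under the stated conditions it matches, to first order, whichever separately exchangeable prior generated the coefficients. The same holds for any other prior satisfying (7).

The constants necessarily depend on $P$. In the setting of Theorem 5(a), let $g$ instead be a $K\times K$ table of random signs, indexed by row and column classes. The oracle risk is zero for every table. As $K\to\infty$ with $M$ fixed, the coefficients become iid signs after averaging over tables, so every procedure has risk bounded away from zero for some table.

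Several questions remain. We do not know whether the factors $1-\epsilon$ can be removed for general designs, and Section 3 assumes a known variance. The results concern exact posteriors for the studies in hand. They make no claim about the posterior of the partition, prediction for a new study, or mixing of the Gibbs sampler.

## Appendix: Proofs of Lemmas and Theorems

We use joint convexity of the KL divergence and the Donsker–Varadhan inequality

$$\mathrm E_{P_1}h\le \mathrm{KL}(P_1\|P_0)+\log\mathrm E_{P_0}e^h.\tag{A.1}$$

### A.1 Proof of Lemma 1

Divide each axis of $[0,1]^4$ into $K$ equal intervals, and let $\bar g$ be the average of $g$ over each resulting cell. By martingale convergence along dyadic grids, we can choose $K$ so that $\|g-\bar g\|_2^2\le\delta/4$. The values of $\bar g$ lie in $\mathcal X$. Denote them by $t_{oabs}$, with $o,a,b,s\in\{1,\dots,K\}$, and let $B=\max|t_{oabs}|$.

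Let $o$, $a_m$, $b_j$ and $s_{mj}$ index the intervals containing $\omega$, $\xi_m$, $\eta_j$ and $\zeta_{mj}$. Then $\bar\theta_{mj}=t_{o\,a_mb_js_{mj}}$ satisfies $\mathrm E(\bar\theta_{mj}-\theta_{mj})^2\le\delta/4$.

Label the first $K^2$ terms of (4) by the pairs $(a,s)$ in lexicographic order, and define target values

$$U^*_{m,(a,s)}=1(a=a_m),\qquad W^*_{j,(a,s)}=\frac1{K-s+1},\qquad\Theta^*_{j,(a,s)}=t_{o\,a\,b_js}.$$

At these values, cell $(m,j)$ gives weight $1/K$ to each of the indices $(a_m,1),\dots,(a_m,K)$, and weight zero to all others.

For $\tau\in(0,1]$, let $E_\Lambda$ be the event that all these variables are within $\tau$ of their targets. Given $\alpha$ and $\beta$, it is an intersection of $M+p$ independent events, one for each row and column. Each target lies in the support of its variable, and only finitely many targets are possible. Hence each event has probability at least some $c(\alpha,\beta)>0$, which is free of $M$, $p$ and $\Lambda$. Applying Jensen's inequality if there is a hyperprior,

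$$Q(E_\Lambda)\ge\{\mathrm Ec(\alpha,\beta)\}^{M+p}=e^{-C(M+p)}.$$

Given $\Lambda$, draw $(U,W,\Theta)$ from the prior conditioned on $E_\Lambda$, independently of the $\zeta_{mj}$. An index drawn from the weights in (4) is the first success in independent trials with probabilities $U_{mh}W_{jh}$. Each of the first $K^2$ probabilities is within $2\tau$ of its target, and the target trials always include a success. The index distribution is therefore within total variation distance $2K^2\tau$ of the law of $J^*_{mj}=(a_m,s_{mj})$.

Independently across cells, and without using $\Theta$, couple an index $J_{mj}$ having this distribution to $J^*_{mj}$, so that they differ with probability at most $2K^2\tau$. Set $\tilde\theta_{mj}=\Theta_{j,J_{mj}}$. Given $\Lambda$, the law of $\tilde\theta$ is $Q(\cdot\mid E_\Lambda)$, which proves the second part of (7).

If the indices agree, then $|\tilde\theta_{mj}-\bar\theta_{mj}|\le\tau$. The first $K^2$ atoms are bounded in absolute value by $B+1$. The later atoms still have law $G_0$ and are independent of the indices. Thus

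$$\mathrm E(\tilde\theta_{mj}-\bar\theta_{mj})^2\le\tau^2+4K^2\tau\Big\{B^2+(B+1)^2+\int t^2\,dG_0(t)\Big\}.$$

Choosing $\tau$ to make this at most $\delta/4$ gives the first part of (7). The argument is unchanged under truncation at any $N>K^2$.

### A.2 Proof of Lemma 2

Write $Z_i=(m_i,x_i,y_i)$ and $Z=(Z_1,\dots,Z_{n+1})$. Let $f_i(t)$ be the conditional density of $y_i$ at a value $t$ of the pair (coefficient matrix, global parameter), and let $t_0=(\theta,\phi_0)$ be the true value. Let $T$ be a draw from the working posterior given $Z$.

Compare the actual law of $(\Lambda,Z,T)$ with the following reference law. The parameter $T$ is drawn from the working prior, $Z$ is generated from the model at $T$, and $\Lambda$ is drawn independently. Under both laws, the conditional distribution of $T$ given $(\Lambda,Z)$ is the working posterior. Their KL divergence is therefore $D_{n+1}$.

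Let $H$ consist of the last $k$ subjects. For $i\in H$, put $g_i=q^\circ_{n+1-k}(y_i\mid m_i,x_i)$ and

$$\ell_i(t)=\log\frac{g_i}{f_i(t)},\qquad h_i(t)=e^{\ell_i(t)}\,1\{\ell_i(t)\le\tau\}.$$

Under the reference law, condition on $\Lambda$, $T$ and the subjects outside $H$. The $h_i(T)$ are then independent and lie in $[0,e^\tau]$. Their means are at most one, because $q^\circ_{n+1-k}$ is a density. Hoeffding's lemma and (A.1) give, under the actual law and for every $\lambda>0$,

$$\lambda\sum_{i\in H}\mathrm E\{h_i(T)-1\}\le D_{n+1}+\lambda^2ke^{2\tau}/8.$$

The $k$ expectations are equal by symmetry. Optimizing over $\lambda$, and taking $i=n+1$ from now on, we obtain

$$\mathrm Eh_i(T)\le1+e^\tau\{D_{n+1}/(2k)\}^{1/2}.\tag{A.2}$$

Let $\Pi_n$ be the working posterior from the first $n$ subjects, and set

$$\rho=\frac{g_i}{\int f_i\,d\Pi_n},\qquad a=\Pi_n\{t:\ell_i(t)\le\tau\}.$$

The full posterior is $f_i(t)\Pi_n(dt)/\int f_i\,d\Pi_n$. The factor $f_i(t)$ cancels when $h_i$ is integrated against it, so

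$$\mathrm E\{h_i(T)\mid\Lambda,Z\}=a\rho.\tag{A.3}$$

Next we control the truncation. Markov's inequality gives $\Pr\{\ell_i(t_0)>s\}\le e^{-s}$, so $\mathrm E\ell_i(t_0)_+^2\le2$. Given $\theta$, subject $n+1$ is independent of $\Pi_n$, and hence (C1)–(C3) imply

$$\mathrm E\int\log^2\{f_i(t_0)/f_i(t)\}\,\Pi_n(dt)\le A.$$

It follows that $\mathrm E\int(\ell_i)_+^2\,d\Pi_n\le A'$, where $A'=2A+4$, and so $\mathrm E(1-a)\le A'/\tau^2$. By Jensen's inequality, $\log\rho\le\int(\ell_i)_+\,d\Pi_n$, so also $\mathrm E(\log\rho)_+^2\le A'$.

Since $\log\rho\le\rho-1$ and $0\le a\le1$,

$$\log\rho\le(a\rho-1)+(1-a)+(1-a)(\log\rho)_+.$$

Take expectations, using (A.2) and (A.3) for the first term and the Cauchy–Schwarz inequality for the last. This gives

$$\mathrm E\log\rho\le e^\tau\{D_{n+1}/(2k)\}^{1/2}+A'/\tau^2+A'/\tau.$$

The left side equals $r_n-r^\circ_{n+1-k}$, and $\tau\ge1$, which proves the lemma.

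### A.3 Proof of Theorems 1 and 2

*Sufficiency in Theorem 2.* Given $\epsilon$, choose $\tau$ with $(4A+8)/\tau\le\epsilon/2$. Then choose $\delta$ with $e^\tau\{3\delta/(2\epsilon)\}^{1/2}\le\epsilon/2$. By (9), $D_{n+1}\le3\delta n$ once $n\ge C(M+p)/\delta$. Apply Lemma 2 with $k=\lfloor\epsilon n\rfloor+1\ge\epsilon n$. Since $n+1-k=\lceil(1-\epsilon)n\rceil$, this gives (6).

*Necessity in Theorem 2.* Jensen's inequality and (C1)–(C3) give $r_i\le A^{1/2}$ for all $i$. Let $k=\lfloor\epsilon n\rfloor$. For $C(M+p)\le i<n$, (6) and monotonicity of the oracle risk give

$$r_i-r_i^\circ\le\epsilon+r^\circ_{(i-k)_+}-r_i^\circ.$$

The differences $r^\circ_{(i-k)_+}-r_i^\circ$ are nonnegative, and their sum over $0\le i<n$ is at most $kr_0^\circ$. Hence (8) yields

$$D_n\le A^{1/2}\{C(M+p)+1\}+\epsilon n(1+A^{1/2}).$$

As $\epsilon$ is arbitrary, (9) follows.

*Universality of the MSBP.* Take $\tilde\theta$ from Lemma 1. Independently draw $\tilde\phi$ from its prior restricted to $\{\|\phi-\phi_0\|^2\le\delta\}$, a set with prior probability $c>0$. By (7), the working marginal density of the data is at least $ce^{-C(M+p)}$ times the mixture over the law of $(\tilde\theta,\tilde\phi)$ given $\Lambda$. Joint convexity, (C2) and (C3) now give

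$$\begin{aligned}D_n&\le C(M+p)+\log(1/c)+nL\,\mathrm E\big[\{x'(\theta_m-\tilde\theta_m)\}^2+\|\tilde\phi-\phi_0\|^2\big]\\&\le C(M+p)+\log(1/c)+nL(L+1)\delta.\end{aligned}$$

Thus (9) holds, and Theorem 2 applies.

*Coordinate designs.* Given $\Lambda$, the coefficients are independent, so the oracle uses only the observations in the new subject's cell. Let $b(s)$ be its risk when there are $s$ of them. This sequence is the same for every cell and decreases to a limit $b(\infty)\ge0$.

If a cell has sampling probability $w$, its $(s+1)$th observation arrives at time $t$ with probability

$$\frac{s+1}{t}\Pr\{\text{binomial}(t,w)=s+1\}\le\frac{s+1}{t}.$$

The decrement $b(s)-b(s+1)$ is gained between times $n'$ and $n$ only if this arrival falls in $(n',n]$. Treating $s<S$ and $s\ge S$ separately,

$$r^\circ_{n'}-r_n^\circ\le b(0)S(n-n')/n'+b(S)-b(\infty).$$

Take $n'=\lceil(1-\epsilon')n\rceil$. The right side can be made arbitrarily small, uniformly in the design, by choosing first $S$ and then $\epsilon'$. Applying (6) with $\epsilon'$ completes the proof.

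### A.4 Proof of Lemma 3

Express each $y_m$ in an orthonormal basis of the column space of $X_m$, and discard the residuals. The data become $Y=\mu+z/\gamma\in\mathbb R^d$, where $\gamma=1/\sigma$ and $z$ is standard normal. Write $Q$ also for the induced prior on $\mu$. Let $T$ be a posterior draw, $\hat\mu$ the posterior mean, and $a=\mathrm E\|\mu-T\|^2$. We may assume $D<\infty$.

As in A.2, the law of $(\Lambda,Y,T)$ has divergence $D$ relative to a law under which $\gamma(Y-T)$ is standard normal. By (A.1), $\gamma^2\mathrm E\|Y-T\|^2/4\le D+(d/2)\log2$. Therefore

$$a\le2\sigma^2d+2\mathrm E\|Y-T\|^2\le\sigma^2(8D+5d).\tag{A.4}$$

The Jacobian of $\hat\mu$ is $\gamma^2\operatorname{cov}(T\mid Y)$. Gaussian integration by parts, justified by (A.4), gives

$$\mathrm Ez'(\mu-T)=-\gamma\,\mathrm E\operatorname{tr}\operatorname{cov}(T\mid Y)=-\gamma\{a-dR(\sigma)\}.\tag{A.5}$$

For $s>0$, define

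$$\psi(s)=-\mathrm E\log\int\exp\{-s^2\|\mu-t\|^2/2-s\,z'(\mu-t)\}\,Q(dt).$$

Then $\psi(s)=I(s)+D(s)$, where $I(s)$ is the mutual information between $\mu$ and $\mu+z/s$ given $\Lambda$, and $D(s)\ge0$ is the divergence at noise level $1/s$. Let $\gamma_1=(1-\epsilon)\gamma$. Data processing shows that $D(\gamma_1)\le D<\infty$. By Jensen's inequality under the posterior at $\gamma$, and then (A.5),

$$\begin{aligned}\psi(\gamma)-\psi(\gamma_1)&\ge\tfrac12(\gamma^2-\gamma_1^2)a+(\gamma-\gamma_1)\mathrm Ez'(\mu-T)\\&=\epsilon\gamma^2\{dR(\sigma)-\epsilon a/2\}.\end{aligned}$$

For inputs with finite second moment, Guo, Shamai and Verdú (2005) showed that the derivative of mutual information with respect to $s^2$ is half the minimum mean squared error. Applied conditionally on $\Lambda$, this derivative is $dR^\circ(1/s)/2$. Since $R^\circ$ is nondecreasing,

$$\psi(\gamma)-\psi(\gamma_1)\le D+I(\gamma)-I(\gamma_1)\le D+\epsilon\gamma^2dR^\circ(1/\gamma_1).$$

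Combining the two bounds gives

$$R(\sigma)\le R^\circ(1/\gamma_1)+\frac{\sigma^2D}{\epsilon d}+\frac{\epsilon a}{2d},$$

and (A.4) completes the proof.

### A.5 Proof of Theorems 3 and 4

Lemma 1, joint convexity and (11) give $D\le C(M+p)+L\delta d/(2\sigma^2)$. Apply Lemma 3 with $\epsilon'\le\epsilon$ to obtain, for $\sigma\le\bar\sigma$,

$$R(\sigma)\le R^\circ\Big(\frac{\sigma}{1-\epsilon}\Big)+3\epsilon'\bar\sigma^2+\frac{5L\delta}{2\epsilon'}+\frac{5\bar\sigma^2C(M+p)}{\epsilon'd}.$$

Choosing $\epsilon'$, then $\delta$, and then a lower bound on $d/(M+p)$ proves the inequality in Theorem 3.

Integrate this inequality against $d\sigma/\sigma$ over $[\sigma_1,\bar\sigma]$, where $\sigma_1>0$. After a change of variable, and using $0\le R^\circ(\sigma)\le\sigma^2$,

$$\int_{\sigma_1}^{\bar\sigma}\{R(\sigma)-R^\circ(\sigma)\}\frac{d\sigma}{\sigma}\le\int_{\bar\sigma}^{\bar\sigma/(1-\epsilon)}\sigma\,d\sigma+\epsilon\log\frac{\bar\sigma}{\sigma_1}.$$

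The integrand on the left is nonnegative and the right side vanishes as $\epsilon\to0$. This proves convergence in measure.

If the $X_m'X_m$ are diagonal, use the normalized nonzero columns of $X_m$ as the basis in A.4. The coordinates of $\mu$ are then independent given $\Lambda$. In a scalar normal experiment, the derivative of the Bayes risk with respect to $\sigma^{-2}$ is minus the expected squared posterior variance (Guo et al., 2011). The posterior variance is at most the posterior mean of the squared noise, so this expectation is at most $3\sigma^4$. Hence

$$R^\circ(\sigma')-R^\circ(\sigma)\le3(\sigma'^2-\sigma^2)\qquad\text{for }\sigma'\ge\sigma,$$

which gives convergence at every $\sigma$.

For Theorem 4, we have $d=Mp$, and (11) holds. By orthogonality of the oracle's error to functions of $(\Lambda,y)$,

$$\frac1{Mp}\sum_{m,j}\mathrm E(\hat\theta_{mj}-\hat\theta^\circ_{mj})^2\le L\{R(\sigma)-R^\circ(\sigma)\}.\tag{A.6}$$

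Fix a cell $(m,j)$, and let $\kappa$ and $\kappa^\circ$ be the cumulant generating functions of $\pi_{mj}$ and $\pi^\circ_{mj}$. They are finite everywhere because $X_m$ has full column rank. Put $v=\sigma^2X_m(X_m'X_m)^{-1}e_j$, with $e_j$ the $j$th coordinate vector. Replacing $y_m$ by $y_m+sv$ multiplies the likelihood by a factor proportional to $e^{s\theta_{mj}}$. Thus the derivatives of $\kappa$ and $\kappa^\circ$ at $s$ are the two posterior means at the shifted data.

The likelihood ratio for this shift has second moment $\exp(s^2\|v\|^2/\sigma^2)\le\exp(s^2\sigma^2L)$. Apply the Cauchy–Schwarz inequality and integrate over $|s|\le1$. With $c=2\exp(\bar\sigma^2L/2)$, this gives

$$\mathrm E\sup_{|s|\le1}|\kappa(s)-\kappa^\circ(s)|\le c\{\mathrm E(\hat\theta_{mj}-\hat\theta^\circ_{mj})^2\}^{1/2},\qquad\mathrm E\sup_{|s|\le1}|\kappa^\circ(s)|\le c(\mathrm E\theta_{11}^2)^{1/2}.\tag{A.7}$$

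The probability measures whose cumulant generating functions are at most $B$ at $s=\pm1$ form a compact set under $d_W$. On this set, the map taking a measure to its cumulant generating function on $[-1/2,1/2]$ is injective and continuous in the supremum norm. Its inverse is therefore uniformly continuous.

Now choose the cell uniformly at random and fix $\epsilon>0$. By (A.7) and Markov's inequality, there is a $B$ such that $\sup_{|s|\le1}|\kappa^\circ(s)|\le B-1$ with probability at least $1-\epsilon$. If $R(\sigma)-R^\circ(\sigma)$ is small enough, then (A.6), (A.7) and uniform continuity give $d_W(\pi_{mj},\pi^\circ_{mj})\le\epsilon$ with probability at least $1-2\epsilon$. Hence $\Delta(\sigma)\le3\epsilon$. The threshold is free of $M$, $p$, the designs and $\sigma\le\bar\sigma$, so Theorem 4 follows from Theorem 3.

### A.6 Proof of Theorem 5

(a) The new subject's cell $(m,j)$ contains no earlier observation with probability tending to $e^{-3}$. The working predictive density uses only column $j$, whose data are then independent of $\xi_m$. On this event, the conditional risk is at least the mutual information between a random sign and that sign plus standard normal noise, which is positive. Elsewhere the conditional risk is nonnegative.

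(b) The expected fraction of empty cells is at most $e^{-3}$. By Markov's inequality, at most $M^2/6$ cells are empty with probability at least $1-6e^{-3}>0.7$. Condition on such a design.

The working marginal law is a mixture of laws $Q_{\mathcal C}$ over at most $M^M$ partitions $\mathcal C$ of the studies. Given $\mathcal C$, form disjoint units by taking each singleton block, and $\lfloor s/2\rfloor$ pairs from each block of size $s\ge2$. There are at least $M/3$ units. Hence at least $M^2/6$ combinations of a unit and a column involve no empty cell.

For each such combination, record the first response in the cell if the unit is a singleton, and the difference of the two first responses if it is a pair. These statistics are independent under the truth and under $Q_{\mathcal C}$. For a singleton, the two laws are $F*N(0,1)$ and $G_0*N(0,1)$, which differ. For a pair, the law under $Q_{\mathcal C}$ is $N(0,2)$, while the true variance exceeds two. Each statistic therefore has Hellinger affinity at most some fixed $\lambda<1$.

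Affinity cannot decrease on passing to statistics, and the square root is subadditive. The affinity between the true and working marginal laws is thus at most $M^M\lambda^{M^2/6}$. The KL divergence is at least $-2$ times the log affinity, and conditioning on $\Lambda$ cannot decrease its expectation. For large $M$, it follows that

$$D_n\ge0.7\{(M^2/3)\log(1/\lambda)-2M\log M\}.$$

(c) The new subject's column contains no earlier observation with probability tending to $e^{-c}$. Under the MSBP, the atoms of that column are then independent of the data and of the allocation indices. The predictive distribution is therefore $G_0*N(0,1)$, which differs from the true distribution $N(0,1)$. This gives a fixed positive conditional risk.

## References

- Aldous, D.J. (1981), "Representations for Partially Exchangeable Arrays of Random Variables," *Journal of Multivariate Analysis*, 11, 581–598.
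- Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2019), "Optimal Errors and Phase Transitions in High-Dimensional Generalized Linear Models," *Proceedings of the National Academy of Sciences*, 116, 5451–5460.
- Baron, D. (2011), "Information Complexity and Estimation," arXiv:1108.1022.
- Barron, A.R. (1987), "Are Bayes Rules Consistent in Information?" in *Open Problems in Communication and Computation*, eds. T.M. Cover and B. Gopinath, Springer, 85–91.
- Cannella, N., Teh, A., Han, Y. and Polyanskiy, Y. (2026), "Universal Priors: Solving Empirical Bayes via Bayesian Inference and Pretraining," arXiv:2602.15136.
- Chatterjee, S. (2015), "Matrix Estimation by Universal Singular Value Thresholding," *Annals of Statistics*, 43, 177–214.
- Datta, S. (1991), "Asymptotic Optimality of Bayes Compound Estimators in Compact Exponential Families," *Annals of Statistics*, 19, 354–365.
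- Dunson, D.B. (2009), "Nonparametric Bayes Local Partition Models for Random Effects," *Biometrika*, 96, 249–262.
- Dunson, D.B., Xue, Y. and Carin, L. (2008), "The Matrix Stick-Breaking Process: Flexible Bayes Meta-Analysis," *Journal of the American Statistical Association*, 103, 317–327.
- Fan, Z., Guan, L., Shen, Y. and Wu, Y. (2023), "Gradient Flows for Empirical Bayes in High-Dimensional Linear Models," arXiv:2312.12708.
- Fan, Z., Shen, Y., Wang, H. and Wu, Y. (2026), "Empirical Bayes Linear Regression in High Dimensions: Method of Moments and Sub-Linear Sample Complexity," arXiv:2608.16771.
- Gao, C., Lu, Y. and Zhou, H.H. (2015), "Rate-Optimal Graphon Estimation," *Annals of Statistics*, 43, 2624–2652.
- Gelfand, A.E. and Dey, D.K. (1994), "Bayesian Model Choice: Asymptotics and Exact Calculations," *Journal of the Royal Statistical Society B*, 56, 501–514.
- Guo, D., Shamai, S. and Verdú, S. (2005), "Mutual Information and Minimum Mean-Square Error in Gaussian Channels," *IEEE Transactions on Information Theory*, 51, 1261–1282.
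- Guo, D., Wu, Y., Shamai, S. and Verdú, S. (2011), "Estimation in Gaussian Noise: Properties of the Minimum Mean-Square Error," *IEEE Transactions on Information Theory*, 57, 2371–2385.
- Hoover, D.N. (1979), "Relations on Probability Spaces and Arrays of Random Variables," Preprint, Institute for Advanced Study.
- Ignatiadis, N. and Kankanala, S. (2026), "Compound Decisions and Empirical Bayes via Bayesian Nonparametrics," arXiv:2602.20115.
- Petrone, S., Guindani, M. and Gelfand, A.E. (2009), "Hybrid Dirichlet Mixture Models for Functional Data," *Journal of the Royal Statistical Society B*, 71, 755–782.
- Rebaudo, G., Lin, Q. and Müller, P. (2021), "Separate Exchangeability as Modeling Principle in Bayesian Nonparametrics," arXiv:2112.07755.
- Robbins, H. (1951), "Asymptotically Subminimax Solutions of Compound Statistical Decision Problems," *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, 131–148.
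- Talagrand, M. (2011), *Mean Field Models for Spin Glasses*, Springer.
- Verdú, S. (2010), "Mismatched Estimation and Relative Entropy," *IEEE Transactions on Information Theory*, 56, 3712–3720.
- Wu, B., Weinstein, E.N. and Blei, D.M. (2025), "Bayesian Empirical Bayes: Simultaneous Inference from Probabilistic Symmetries," arXiv:2512.16239.
- Zhang, T. (2006), "From ε-Entropy to KL-Entropy: Analysis of Minimum Information Complexity Density Estimation," *Annals of Statistics*, 34, 2180–2210.
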